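# MuSCA: Optimal Coverage Audits for Tabular Foundation Models under Hölder Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals for conditional means cannot be checked directly on real data, because their target is never observed. Shi, Liu and Guo (2026) therefore score their TabCUQ intervals against a reference function fitted to a sample much larger than the context. We determine how much data such an audit needs. We assume a $\beta$-Hölder mean of $d$ features, a design density bounded above and below, bounded noise variance, and known values of these bounds. The audit uses $N$ observations independent of the intervals, averages coverage over $M$ well-spread queries, and is allowed some slack in the endpoints. For a fixed coverage tolerance and large $\Lambda=\log\min(M,N)$, the best reference function needs slack of order $N^{-\beta/(2\beta+d)}$. The optimal worst-case slack is smaller by the factor $\Lambda^{(\beta+d)/(2\beta+d)}$. We prove the lower bound and attain it with a multiscale coverage audit, MuSCA. With polynomially many queries, a vanishing fraction of the context then suffices to calibrate the average coverage of any black-box interval.

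## 1 Introduction

An analyst who receives confidence intervals from a pretrained model will want to know whether they cover on the data at hand. For a prediction interval, one can hold out some outcomes and count how many fall inside. For a conditional mean this count is unavailable, since each outcome differs from the target by noise that is usually much larger than the interval.

Shi, Liu and Guo (2026) meet this difficulty when evaluating TabCUQ, which adds a bias cushion to a wild-bootstrap interval. They fit a *reference function* to a pool of between 4,346 and 48,245 observations. They then record how often intervals built from contexts of up to 1,000 observations contain that function, and average over several hundred queries. As they point out, the resulting figure describes the fitted reference rather than the population mean.

It is natural to expect that the pool must be much larger than the context, because the reference has to be more accurate than the intervals being judged. This would confine auditing to benchmarks: a user with a small dataset has no larger pool. However, average coverage depends only on the *distribution* of the errors across queries. It may be possible to learn that distribution without learning which intervals miss. We ask exactly how much data this saves.

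### 1.1 Main results and contributions

We work with a known Hölder class, a regular design, noise of bounded variance and well-spread queries (Assumption 1). The intervals are arbitrary but independent of the pool. An audit reports average coverage to within a tolerance $\eta$, with slack $s$ in the endpoints. For $N$ pool observations and $M$ queries, put

$$
\Lambda=\log\min(M,N),\qquad
\delta=N^{-\frac{\beta}{2\beta+d}}\,\Lambda^{-\frac{\beta+d}{2\beta+d}}. \tag{1}
$$

Our first contribution is the smallest attainable slack, up to constants, in the worst case over models and intervals. For $e^{-c\Lambda}\le\eta\le1/10$, it is as follows.

| Audit | Smallest slack |
|---|---|
| Best reference function | $\{\log(1/\eta)/N\}^{\beta/(2\beta+d)}$ |
| Best audit of any kind | $\delta\log(1/\eta)$ |

At fixed tolerance, the optimal audit saves a factor $\Lambda^{1+d/\beta}$ in pool size, and no method saves more. For some intervals whose width is a small multiple of $\delta$, no test can distinguish 99% coverage from 1% coverage.

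Our second contribution concerns the bias cushion. The audit yields a cushion with nearly nominal average coverage. It exceeds the best constant cushion, chosen with knowledge of the true mean, by $O\{\delta\log(1/\eta)\}$, and this excess is optimal. With $n$ labeled observations and polynomially many queries, holding out $n/\log n$ of them makes the excess $o(n^{-\beta/(2\beta+d)})$.

These guarantees concern coverage averaged over queries, not coverage at a specified query. They are statements about rates, and we claim no numerical gain at a few hundred queries.

### 1.2 Relation to existing work

Reference functions are also used to score coverage by Sui et al. (2026). Audits of prediction sets, such as that of Zhou et al. (2026), observe whether each set covers and so face a different problem. Some structural assumption is needed for informative inference on conditional means (Barber, 2020). Coverage on average, or at most queries, has been studied by Wahba (1983), Hall and Horowitz (2013), Cai, Low and Ma (2014), and Armstrong, Kolesár and Plagborg-Møller (2022). These papers construct intervals, whereas we measure the coverage of given ones.

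The closest mathematical work concerns nonsmooth functionals. In univariate Gaussian white noise, Lepski, Nemirovski and Spokoiny (1999) estimate the $L_1$ norm of a Hölder function at rate $(N\log N)^{-\beta/(2\beta+1)}$, leaving a logarithmic gap to their lower bound. Han, Jiao and Mukherjee (2020) show that this rate is optimal over Nikolskii–Besov balls with finite integrability index. Our rate $\delta$ is faster, because it uses the uniform control at every scale that a Hölder condition provides. As a by-product, Corollary 1 gives the exact order for the $L_1$ functional in Hölder regression.

Several ingredients are borrowed. Taylor expansions with independent subsamples appear in Koltchinskii and Li (2023), and telescoping across resolutions is the device of multilevel Monte Carlo (Giles, 2008). The lower bounds use moment matching as in Lepski et al. (1999) and Cai and Low (2011), with Chebyshev priors like those of Wu and Yang (2019). The new step is to give each scale its own Taylor order, so that noisy fine-scale fits enter only to low powers.

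## 2 Coverage Audits for Tabular Foundation Models

### 2.1 Basic setup

The *pool* consists of $N$ independent copies of $(X,Y)$, with $X\in[0,1]^d$ and $\mu(x)=\mathbb E[Y\mid X=x]$. Queries have a known distribution $Q$ whose support has $M\le\infty$ points.

A model has produced finite intervals $[a(x),b(x)]$ from a context independent of the pool. We condition on the context and regard $a\le b$ as fixed measurable functions. They need not be smooth.

### 2.2 Inferential targets

After a cushion $t\in\mathbb R$ is added on each side, the average coverage is

$$
F(t)=Q\{x:a(x)-t\le\mu(x)\le b(x)+t\}.
$$

The first target is $F(0)$. An arbitrarily small change in $\mu$ can move it from zero to one, so some slack is unavoidable. An audit $\widehat F$ is a function of the pool and the intervals. It has *accuracy* $(s,\eta)$ if

$$
\mathbb E\,\operatorname{dist}\bigl(\widehat F,[F(-s),F(s)]\bigr)\le\eta \tag{2}
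$$

for all models in Assumption 1 and all intervals. Let $s^*(\eta)$ be the infimum of the attainable slacks.

A *reference audit* reports $Q\{a\le\widetilde\mu\le b\}$, where $\widetilde\mu$ is any estimator fitted to the pool without seeing the intervals. Let $s^{\rm ref}(\eta)$ be the corresponding infimum over reference audits.

The second target is the *oracle cushion*

$$
r^*=\min\{t:F(t)\ge1-\alpha\}.
$$

It is negative when the supplied intervals can be shortened. It is an average-coverage counterpart of the pointwise oracle benchmark of Shi et al.

### 2.3 Challenges of auditing

The following heuristic motivates the method. A local fit with bandwidth $h$ has bias $h^\beta$ and standard deviation $(Nh^d)^{-1/2}$. Averaging over many queries permits deconvolution, which gains a factor $\sqrt\Lambda$ on the second term. Balancing the terms gives $(N\Lambda)^{-\beta/(2\beta+d)}$, the familiar rate for nonsmooth functionals.

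This approach raises the finest and noisiest fit to powers as large as $\Lambda$. Yet the fine-scale components of a Hölder function are uniformly small, so a short expansion should suffice for them. High powers are needed only at coarse scales, where the fits are much less noisy.

## 3 Method

The construction uses the bound $C_0$ from Assumption 1, and constants $\kappa\in(0,1]$, $A$ and $C_1$ fixed in Appendix A.

### 3.1 Batch design

Set

$$
h=\bigl\lceil(N/\Lambda)^{1/(2\beta+d)}\bigr\rceil^{-1},\quad
R_0=2\lceil4\Lambda\rceil+1,\quad
R=R_0+\Bigl\lceil\frac{2\Lambda}{1-2^{-\beta}}\Bigr\rceil,\quad
m=\Bigl\lfloor\frac{Nh^d}{2C_0R}\Bigr\rfloor .
$$

Partition $[0,1]^d$ into *cells* of side $h$. Divide the first $Rm$ observations in each cell into $R$ batches of size $m$. If some cell has too few observations, return zero.

The *level-$j$ fit* $\widehat\mu_j$ from a batch is a piecewise polynomial on the $2^{jd}$ equal subcubes of its cell. For a subcube $S$, let $\phi$ be the vector of monomials of degree at most $\ell=\lceil\beta\rceil-1$, in coordinates that map $S$ onto $[0,1]^d$. Set $\phi=0$ outside $S$. With sums taken over the batch, define on $S$

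$$
\widehat G=\frac{2^{jd}}m\sum_i\phi(X_i)\phi(X_i)^\top,\qquad
\widehat\mu_j(x)=\phi(x)^\top\widehat G^{-1}\frac{2^{jd}}m\sum_i\phi(X_i)Y_i .
$$

Let $\lambda_0$ be the least eigenvalue of the Gram matrix of these monomials under the uniform distribution. If $\lambda_{\min}(\widehat G)<\lambda_0/(2C_0^2)$, set the fit to zero on $S$ instead.

The *pilot* $\widetilde\mu$ is the pointwise median of the level-zero fits from the first $R_0$ batches.

### 3.2 Multiscale expansion

Fix an integer $u$ with $1\le u\le\kappa\Lambda$, and let $J$ be the largest integer with $\kappa\Lambda2^{-J\beta}\ge u$. Define

$$
K_j=\lceil\kappa\Lambda2^{-j\beta}\rceil\quad(0\le j\le J),\qquad
T=\frac{\kappa\Lambda}{e^2Ah^\beta}\asymp\frac1\delta . \tag{3}
$$

Since $K_j\le2\kappa\Lambda2^{-j\beta}$, each pair $(j,i)$ with $1\le i\le K_j$ can be given its own unused batch in every cell. From that batch compute

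$$
Z_{0,i}=\widehat\mu_0-\widetilde\mu,\qquad
Z_{j,i}=\widehat\mu_j-\widehat\mu_{j-1}\quad(j\ge1).
$$

For smooth functions $\psi_x:\mathbb R\to\mathbb R$, put $\widehat\Psi=\int\Phi\,dQ$, where

$$
\Phi(x)=\sum_{k_0=0}^{K_0}\cdots\sum_{k_J=0}^{K_J}
\psi_x^{(k_0+\cdots+k_J)}\bigl(\widetilde\mu(x)\bigr)
\prod_{j=0}^J\frac{Z_{j,1}(x)\cdots Z_{j,k_j}(x)}{k_j!}. \tag{4}
$$

The leading term evaluates $\psi_x$ at a reference function. The other terms correct for the error of that reference, scale by scale.

### 3.3 Coverage estimate and calibrated cushion

Let $w_u$ be the probability density proportional to $\{\sin(Ty/(2u))/y\}^{2u}$. Algorithm 1 applies (4) to interval indicators smoothed by $w_u$. It makes no further calls to the foundation model.

> **Algorithm 1: MuSCA**
>
> **Input:** Pool, query distribution $Q$, intervals $[a,b]$, tolerance $\eta$ and level $\alpha$.
>
> **Output:** Coverage estimate $\widehat F(0)$ and cushion $\widehat r$.
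>
> **Step 1:** Set $u=\lceil\log(C_1/\eta)\rceil$ and $s=7u/T$. Compute the pilot and the increments $Z_{j,i}$.
>
> **Step 2:** Define $\widehat F(t)$ as $\widehat\Psi$ with $\psi_x=\mathbf 1_{[a(x)-t,\,b(x)+t]}*w_u$, clipped to $[0,1]$.
>
> **Step 3:** Let $\widetilde r$ be the oracle cushion computed with $\widetilde\mu$ in place of $\mu$. Form the grid $\mathcal T=\{\widetilde r+is:i\in\mathbb Z,\ |i|s\le Ah^\beta+2s\}$.
>
> **Step 4:** Set $\widehat r=s+\min\{t\in\mathcal T:\widehat F(t)\ge1-\alpha-\eta/2\}$, using the largest grid point if the set is empty.

## 4 Theory

**Assumption 1 (Regression model and queries).** The constants $\beta,L,\sigma>0$ and $C_0\ge1$ are known.

1. The density of $X$ lies between $1/C_0$ and $C_0$ on $[0,1]^d$, and $\operatorname{Var}(Y\mid X)\le\sigma^2$.
2. The mean satisfies $\|\mu\|_\infty\le L$. It is $\ell$ times continuously differentiable, and its derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$.
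3. Every cube of side $t$ has $Q$-measure at most $C_0(t^d+M^{-1/3})$.

The design density and noise law are otherwise unknown. For suitable $C_0$, condition 3 holds for bounded query densities ($M=\infty$). It also holds, with probability tending to one, for $M$ queries sampled from such a density.

The constants $c,C$, and those implicit in $\asymp$, depend only on $(\beta,d,L,\sigma,C_0)$. For a sufficiently small such constant $c_*>0$, we consider tolerances with

$$
e^{-c_*\Lambda}\le\eta\le1/10. \tag{5}
$$

In particular, (5) requires $\Lambda$ to be large. We first record what a reference function can achieve.

**Theorem 1 (Resolution of reference coverage).** Under Assumption 1 and (5),

$$
s^{\rm ref}(\eta)\asymp\{\log(1/\eta)/N\}^{\beta/(2\beta+d)}.
$$

Theorem 1 is essentially the classical pointwise estimation bound. It applies however the reference model is selected, and it does not improve with more queries. The next theorem shows that the optimal audit does improve with more queries.

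**Theorem 2 (Optimal resolution).** Suppose Assumption 1 holds.

(a) Under (5), $s^*(\eta)\asymp\delta\log(1/\eta)$, and Algorithm 1 attains the upper bound.

(b) For each $\xi\in(0,1/2)$ there is $c_\xi>0$ such that, with $r=c_\xi\delta$, the minimax sum of errors for testing

$$
H_0:Q\{\mu=0\}\ge1-\xi
\qquad\text{against}\qquad
H_1:Q\{|\mu|\le r\}\le\xi
$$

tends to one as $\Lambda\to\infty$.

In part (b), the intervals $[-r,r]$ cover almost all queries under $H_0$ and almost none under $H_1$. All our lower bounds hold even when the design is known to be uniform and the noise is known to be $N(0,\sigma^2)$.

To compare pool and context sizes, write $\epsilon_n=n^{-\beta/(2\beta+d)}$. This is the order of the standard error at the balanced bandwidth in the kernel analysis of Shi et al. Fix $\eta$, let $M$ be at least a positive power of $n$, and ask for slack $\zeta\epsilon_n$ with $\zeta$ fixed and small. As $n\to\infty$, the smallest sufficient pools have orders

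$$
N^{\rm ref}\asymp\zeta^{-2-d/\beta}\,n,
\qquad
N^*\asymp\zeta^{-2-d/\beta}\,\frac{n}{(\log n)^{1+d/\beta}},
$$

with constants that also depend on $\eta$ and that power. A reference function thus needs a large multiple of the context size, while the optimal audit needs a vanishing fraction of it.

**Theorem 3 (Average coverage and interval width).** Suppose Assumption 1 and (5) hold, $\alpha\le1/2$ and $\eta\le\alpha^2/9$.

(a) For all models and intervals, the cushion in Algorithm 1 satisfies

$$
\mathbb P\bigl\{F(\widehat r)\ge1-\alpha-\eta,\ \ \widehat r\le r^*+C\delta\log(1/\eta)\bigr\}\ge1-\eta .
$$

(b) Let $\widehat r$ be any constant cushion computed from the pool and the intervals, such that $\mathbb P\{F(\widehat r)\ge1-\alpha-\eta\}\ge1-\eta$ for all models and intervals. Then, for some model and intervals,

$$
\mathbb P\{\widehat r\ge r^*+c\delta\log(1/\eta)\}\ge1-2\eta .
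$$

Given $n$ labeled observations and polynomially many queries, hold out $N=\lceil n/\log n\rceil$ observations and take $\eta=1/\log n$. Build intervals from the rest with any model. With probability tending to one, the calibrated intervals have average coverage at least $1-\alpha-o(1)$, and

$$
\widehat r-r^*\le O\bigl\{\epsilon_n(\log n)^{-d/(2\beta+d)}\log\log n\bigr\}=o(\epsilon_n).
$$

The same construction estimates the mean absolute error of a prediction rule.

**Corollary 1 (Mean absolute error).** Suppose Assumption 1 holds and $\Lambda\to\infty$. For any fixed bounded predictor $g$, the quantity $\int|\mu-g|\,dQ$ can be estimated to within $C\delta$ with probability tending to one, uniformly over models. For $g=0$, every estimator has error at least $c\delta$ with probability at least $1/2-o(1)$ under some model.

For $d=1$ and uniform $Q$, this rate is $N^{-\beta/(2\beta+1)}(\log N)^{-(\beta+1)/(2\beta+1)}$.

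## Appendix A: Proofs of the upper bounds

We take $\Lambda$, and hence $N$, to be large. The constant $c_*$ is chosen last.

We have $h\le(\Lambda/N)^{1/(2\beta+d)}$ and $\Lambda/N\le e^{-\Lambda/2}$. By Assumption 1, there is therefore $\gamma=\gamma(\beta,d)>0$ such that every grid of side $h$ satisfies

$$
\max_{\mathcal C}Q(\mathcal C)\le e^{-4\gamma\Lambda},\qquad
\#\{\mathcal C:Q(\mathcal C)>0\}\le\min(M,N)=e^\Lambda . \tag{6}
$$

Generate the pool by first drawing cell labels and then reading observations from independent infinite i.i.d. sequences, one for each cell. Every expected cell count is at least $2Rm$, and

$$
m\asymp Nh^d/\Lambda\asymp h^{-2\beta}\ge N^c .
$$

By Chernoff's inequality, some cell is short with probability at most $\exp(-N^{c})\le e^{-\Lambda}$, after decreasing $c$. We analyze the procedure that always reads $Rm$ terms of each sequence, and add this probability at the end. All batches in all cells are then independent.

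### A.1 Batch fits

**Lemma 1.** There is a constant $A_0$ such that the following holds for $2^{j\beta}\le\log N$. With $\bar\mu_j=\mathbb E\widehat\mu_j$, and for every level-$j$ subcube $S$,

$$
\|\bar\mu_j-\mu\|_\infty\le A_0h^\beta2^{-j\beta},\qquad
\mathbb E\sup_S|\widehat\mu_j-\mu|^2\le A_0^2h^{2\beta}2^{jd}.
$$

*Proof.* Within a cell, the conditional density of $X$ lies between $C_0^{-2}h^{-d}$ and $C_0^2h^{-d}$. Hence $\lambda_{\min}(\mathbb E\widehat G)\ge\lambda_0/C_0^2$. Hoeffding's inequality, applied entrywise, shows that the fit is set to zero with probability at most $C\exp(-cm2^{-2jd})$. This is smaller than any power of $1/N$, and the error in that case is at most $L$.

Otherwise, let $p$ be a Taylor polynomial of $\mu$ of degree $\ell$, so that $\sup_S|\mu-p|\le C(h2^{-j})^\beta$. With $\varepsilon_i=Y_i-\mu(X_i)$,

$$
\widehat\mu_j-p=\phi^\top\widehat G^{-1}\frac{2^{jd}}m\sum_i\phi(X_i)\{(\mu-p)(X_i)+\varepsilon_i\}.
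$$

The contribution of $\mu-p$ is at most $C(h2^{-j})^\beta$ times $2^{jd}m^{-1}\#\{i:X_i\in S\}$, and this last factor has bounded second moment. The noise contribution has mean zero given the features. Its supremum over $S$ has second moment at most $C2^{jd}/m\le Ch^{2\beta}2^{jd}$. ∎

A level-zero fit has supremum error above $3A_0h^\beta$ with probability at most $1/9$. Hoeffding's inequality gives, for each cell,

$$
\mathbb P\Bigl\{\sup_{\mathcal C}|\widetilde\mu-\mu|>3A_0h^\beta\Bigr\}
\le e^{-2R_0(7/18)^2}\le e^{-2\Lambda}. \tag{7}
$$

Call the pilot *good* if its error is at most $3A_0h^\beta$ on every cell of positive $Q$-measure. By (6), this has probability at least $1-e^{-\Lambda}$.

Set $A=(3+2^\beta)A_0$. Given a good pilot, the increments are independent. On those cells, their means $g_j(x)=\mathbb EZ_{j,i}(x)$ satisfy

$$
\widetilde\mu+\sum_{j=0}^Jg_j=\bar\mu_J,\qquad
|g_j|\le Ah^\beta2^{-j\beta},\qquad
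(\mathbb EZ_{j,i}^2)^{1/2}\le Ah^\beta2^{jd/2}. \tag{8}
$$

### A.2 Bias and variance of the expansion

**Lemma 2.** Suppose $\|\psi_x^{(k)}\|_\infty\le T^k$ for all $x$ and all $k\ge1$. The functions $\psi_x$ may depend on the pilot. If $\kappa$ is small enough, then conditionally on a good pilot,

$$
\Bigl|\mathbb E\widehat\Psi-\int\psi_x(\bar\mu_J(x))\,dQ(x)\Bigr|\le Ce^{-u},\qquad
\operatorname{Var}\widehat\Psi\le e^{-2\gamma\Lambda}.
$$

Moreover, $\|\bar\mu_J-\mu\|_\infty\le u/T$.

*Proof.* Maximality of $J$ gives $2^{-J\beta}<2^\beta u/(\kappa\Lambda)$. The last claim follows from Lemma 1 and (3).

*Bias.* Fix $x$. Let $\tau_j$ be the translation $\psi\mapsto\psi(\cdot+g_j(x))$, and let $P_j=\sum_{k\le K_j}g_j(x)^k\partial^k/k!$. By independence,

$$
\mathbb E\Phi(x)=(P_0\cdots P_J\psi_x)(\widetilde\mu(x)).
$$

By (8), $(\tau_0\cdots\tau_J\psi_x)(\widetilde\mu(x))=\psi_x(\bar\mu_J(x))$.

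Write $[\psi]=\sup_{k\ge1}T^{-k}\|\psi^{(k)}\|_\infty$. Translations preserve this seminorm and the supremum norm. By (3) and (8), $T|g_j|\le K_j/e^2$. Taylor's theorem therefore gives, for every $k\ge0$,

$$
T^{-k}\bigl\|\{(P_j-\tau_j)\psi\}^{(k)}\bigr\|_\infty
\le\frac{(T|g_j|)^{K_j+1}}{(K_j+1)!}[\psi]\le e^{-K_j}[\psi].
$$

Expanding the product of the operators $\tau_j+(P_j-\tau_j)$ yields

$$
\|(P_0\cdots P_J-\tau_0\cdots\tau_J)\psi_x\|_\infty\le\prod_j(1+e^{-K_j})-1 .
$$

Since $K_{J-i}\ge u2^{i\beta}\ge u+2^{i\beta}-1$, the right side is at most $Ce^{-u}$.

*Variance.* By (3) and (8),

$$
T(\mathbb EZ_{j,i}^2)^{1/2}\le\kappa\Lambda2^{jd/2}\le K_j2^{j(\beta+d/2)}.
$$

The leading term of (4) is constant given the pilot. For the remaining terms, independence and the triangle inequality in $L^2$ give

$$
\operatorname{sd}\Phi(x)
\le\prod_j\sum_{k\le K_j}\frac{(K_j2^{j(\beta+d/2)})^k}{k!}
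\le\exp\Bigl[\sum_jK_j\{1+j(\beta+d/2)\}\Bigr]
\le e^{C_2\kappa\Lambda}.
$$

Here $C_2=2\sum_{j\ge0}2^{-j\beta}\{1+j(\beta+d/2)\}$ is finite. Different cells are independent, so (6) gives

$$
\operatorname{Var}\widehat\Psi\le e^{2C_2\kappa\Lambda}\sum_{\mathcal C}Q(\mathcal C)^2\le e^{(2C_2\kappa-4\gamma)\Lambda}.
$$

Take $\kappa=\min(1,\gamma/C_2)$. ∎

### A.3 Completion of the upper bounds

The Fourier transform of $w_u$ is supported in $[-T,T]$. Bernstein's inequality for such functions states that $\|w_u^{(k)}\|_1\le T^k\|w_u\|_1=T^k$. Hence Lemma 2 applies to the functions in Step 2 of Algorithm 1.

We have $\int(\sin v/v)^{2u}dv\ge\frac43u^{-1/2}$, because the integrand is at least $2/3$ for $|v|\le u^{-1/2}$. The integral over $|v|>e$ is at most $2e^{1-2u}/(2u-1)$. Thus $w_u$ has mass at most $2e^{-u}$ outside $[-2eu/T,2eu/T]$. Since $s\ge(2e+1)u/T$, the functions in Step 2 satisfy

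$$
F(t-s)-2e^{-u}\le\int\psi_x(\bar\mu_J(x))\,dQ(x)\le F(t+s)+2e^{-u}.
$$

Choose $C_1$ large. Under (5), we then have $u\le\kappa\Lambda$ and $s\le C\delta\log(1/\eta)$. Conditionally on a good pilot,

$$
\operatorname{dist}\bigl(\mathbb E\widehat\Psi,[F(t-s),F(t+s)]\bigr)\le\eta/4,\qquad
\operatorname{Var}\widehat\Psi\le e^{-2\gamma\Lambda}. \tag{9}
$$

**Upper bound in Theorem 2(a).** Clipping cannot increase the distance in (2). By (9), its expectation is at most $\eta/4+e^{-\gamma\Lambda}+2e^{-\Lambda}$, which is at most $\eta$ for small $c_*$. ∎

**Proof of Theorem 3(a).** The grid depends on the pool only through the pilot and has at most $2\Lambda+5$ points. By (9) and Chebyshev's inequality,

$$
F(t-s)-\eta/2\le\widehat F(t)\le F(t+s)+\eta/2\quad\text{for all }t\in\mathcal T,
$$

and the pilot is good, except with probability $C\Lambda e^{-2\gamma\Lambda}/\eta^2+2e^{-\Lambda}\le\eta$.

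A good pilot gives $|\widetilde r-r^*|\le Ah^\beta$, so the grid contains a point of $[r^*+s,r^*+2s]$. That point passes the threshold in Step 4, and hence $\widehat r\le r^*+3s$. Finally,

$$
F(\widehat r)\ge\widehat F(\widehat r-s)-\eta/2\ge1-\alpha-\eta .\qquad ∎
$$

**Upper bound in Theorem 1.** Construct the pilot with $\log(1/\eta)$ in place of $\Lambda$. Lemma 1 and (7) still hold, since they require only that $N$ be large. With $s=3A_0h^\beta$, the distance in (2) is at most $Q\{|\widetilde\mu-\mu|>s\}$. Its expectation is at most $\eta^2+\exp(-N^c)\le\eta$. ∎

**Upper bound in Corollary 1.** Take $u=2$ and $\psi_x=T\,|\cdot-g(x)|*w_2$. Then $\psi_x'=T\operatorname{sign}(\cdot-g(x))*w_2$, so Lemma 2 applies. The first absolute moment of $w_2$ is $O(1/T)$. Thus $\widehat\Psi/T$ has error $O(1/T)=O(\delta)$ with probability tending to one. ∎

## Appendix B: Proofs of the lower bounds

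### B.1 Indistinguishable regression functions

Take a uniform design and $N(0,\sigma^2)$ noise. Fix $\xi\in(0,1/2)$, with $\xi=1/10$ except in the proof of Theorem 2(b). Let $0\le\varphi\le1$ be smooth, compactly supported in $(0,1)^d$, and equal to one on a subcube of volume $1-\xi$.

Place a rescaled copy $\varphi_{\mathcal C}$ in each cell of a grid of side $h$, and call the image of that subcube the cell's *plateau*. Averaging over translations of the grid shows that, for some translation, the plateaus have total $Q$-measure $q\ge1-\xi$. For this grid define

$$
\mu_\theta=H\sum_{\mathcal C:\,Q(\mathcal C)>0}\theta_{\mathcal C}\varphi_{\mathcal C},
\qquad H=c_1h^\beta,\quad|\theta_{\mathcal C}|\le1 . \tag{10}
$$

The supports are disjoint, so these functions satisfy Assumption 1 for small $c_1$, depending also on $\xi$. We further require $c_1^2\le\sigma^2/8$. Let $\mathbb P_\pi$ be the law of the pool when the coefficients are independent with law $\pi$. Put $D=\lceil4\Lambda\rceil$, so that $H/D\asymp\delta$.

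**Lemma 3.** If two laws $\pi_0,\pi_1$ on $[-1,1]$ have the same first $2D$ moments, then $\operatorname{TV}(\mathbb P_{\pi_0},\mathbb P_{\pi_1})\le2e^{-\Lambda}$.

*Proof.* Except with probability $e^{-\Lambda}$, every cell contains at most $2Nh^d$ features. Condition on such a design. The sufficient statistics for the cells are independent, with laws $N(v_{\mathcal C}\theta_{\mathcal C},1)$, where

$$
v_{\mathcal C}^2=H^2\sigma^{-2}\sum_i\varphi_{\mathcal C}(X_i)^2\le\Lambda .
$$

The density of $N(z,1)$ relative to $N(0,1)$ is $\sum_kz^k\mathrm{He}_k/k!$. The Hermite polynomials $\mathrm{He}_k$ are orthogonal with squared norms $k!$. By Cauchy–Schwarz and $2D\ge e^2\Lambda$, the total variation distance for one cell is at most

$$
\Bigl(\sum_{k>2D}\frac{\Lambda^k}{k!}\Bigr)^{1/2}\le\Bigl(\sum_{k>2D}e^{-k}\Bigr)^{1/2}\le e^{-4\Lambda}.
$$

Summing over at most $e^\Lambda$ cells proves the claim. ∎

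**Lemma 4.** For $0<\tau\le1/2$, there are laws $\pi_0,\pi_1$ on $\{0\}\cup\{\tau\le|\theta|\le1\}$ with the same first $2D$ moments, such that $\pi_1\{0\}=0$ and $p:=\pi_0\{0\}\ge e^{-4D\tau}$.

*Proof.* Let $y_0,\dots,y_D$ be the extremal points of the Chebyshev polynomial of degree $D$, rescaled to $[\tau^2,1]$. Lagrange interpolation gives weights $\lambda_i$ with $f(0)=\sum_i\lambda_if(y_i)$ for every polynomial $f$ of degree at most $D$. The weights sum to one and alternate in sign. Taking $f$ to be the rescaled Chebyshev polynomial gives

$$
\sum_i|\lambda_i|=\cosh(2z),\qquad z=D\operatorname{artanh}\tau\le2D\tau .
$$

Hence $\sum_i\lambda_i^+=1+\sum_i\lambda_i^-=\cosh^2z$. Put $p=\cosh^{-2}z\ge e^{-2z}$.

Under $\pi_1$, let $\theta^2$ equal $y_i$ with probability $p\lambda_i^+$. Under $\pi_0$, let it equal zero with probability $p$ and $y_i$ with probability $p\lambda_i^-$. Give $\theta$ a symmetric sign. Odd moments vanish, and even moments up to order $2D$ agree by the interpolation identity. ∎

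### B.2 Completion of the lower bounds

**Lower bound in Theorem 2(a).** Apply Lemma 4 with $\tau=\log(1/\eta)/(8D)$, so that $p\ge\sqrt\eta$. Let $s=H\tau/3\asymp\delta\log(1/\eta)$. Use the interval $[-s,s]$ on the plateaus and the singleton $\{L+1+s\}$ elsewhere.

Both $F(-s)$ and $F(s)$ then equal the measure of the plateaus with $\theta_{\mathcal C}=0$. This is zero under $\pi_1$ and has mean $qp$ under $\pi_0$.

Suppose an audit has accuracy $(s,\eta)$, and clip it to $[0,1]$. Its mean is at most $\eta$ under $\mathbb P_{\pi_1}$ and at least $qp-\eta$ under $\mathbb P_{\pi_0}$. Lemma 3 and (5) give

$$
0.9\sqrt\eta\le2\eta+2e^{-\Lambda}\le2.5\,\eta ,
$$

which is false for $\eta\le1/10$. ∎

**Proof of Theorem 2(b).** Take $\tau=\xi/(8D)$ in Lemma 4, and choose $c_\xi$ so that $r<H\tau$. Under $\pi_1$, we have $|\mu_\theta|>r$ on every plateau of positive measure, so $H_1$ holds. Under $\pi_0$,

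$$
Q\{\mu_\theta=0\}\ge\sum_{\mathcal C}Q(\mathcal C)\mathbf 1\{\theta_{\mathcal C}=0\}.
$$

The sum has mean $p\ge1-\xi/2$ and, by (6), variance at most $e^{-4\gamma\Lambda}$. Thus $H_0$ holds with probability tending to one. Lemma 3 completes the proof. ∎

**Proof of Theorem 3(b).** Take $\tau$, $\pi_0$ and $\pi_1$ as in the proof of Theorem 2(a), and put $\omega=(\alpha+2\eta)/q\le1$. Let $\pi_i'$ draw from $\pi_i$ with probability $\omega$ and return zero otherwise. The moments still match.

Use the interval $\{0\}$ on the plateaus and $[-L,L]$ elsewhere. For $0\le t<H\tau$, we have $1-F(t)=W$, where $W$ is the measure of the plateaus with $\theta_{\mathcal C}\ne0$. Under either prior its variance is at most $e^{-4\gamma\Lambda}$. Since $\alpha p\ge\alpha\sqrt\eta\ge3\eta$,

$$
\mathbb E_{\pi_1'}W=\alpha+2\eta,\qquad
\mathbb E_{\pi_0'}W=(\alpha+2\eta)(1-p)\le\alpha-\eta .
$$

Put $\nu=e^{-4\gamma\Lambda}/\eta^2$. Under $\pi_1'$, we have $W>\alpha+\eta$ except with probability $\nu$. The coverage requirement then forces $\widehat r\ge H\tau$ with probability at least $1-\eta-\nu$. Under $\pi_0'$, we have $W\le\alpha$, and hence $r^*\le0$, except with probability $\nu$.

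By Lemma 3, the event $\{\widehat r\ge r^*+H\tau\}$ has probability at least $1-\eta-2\nu-2e^{-\Lambda}\ge1-2\eta$ under $\pi_0'$. Some fixed $\theta$ therefore attains this probability. ∎

**Lower bound in Theorem 1.** Use (10) with $h=\{\log(1/\eta)/N\}^{1/(2\beta+d)}$ and independent uniform signs $\theta_{\mathcal C}$. Put $s=H/2$ and take the intervals $[\mu_\theta-s,\mu_\theta+s]$. Then $F(-s)=1$, so the loss of a reference audit is $Q\{|\widetilde\mu-\mu_\theta|>s\}$.

Two pool laws that differ in one sign have Kullback–Leibler divergence

$$
\mathrm{KL}\le2NH^2h^d/\sigma^2\le\tfrac14\log(1/\eta).
$$

By the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6), every test between them has average error at least $e^{-\mathrm{KL}}/4\ge\eta^{1/4}/4$. On a plateau, an error of at most $s$ identifies the sign, and $\widetilde\mu$ does not see the intervals. The average loss is therefore at least $0.9\,\eta^{1/4}/4>\eta$. ∎

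**Lower bound in Corollary 1.** Cai and Low (2011, Lemma 1) show that, for even $k$, there are two laws on $[-1,1]$ with equal first $k$ moments whose first absolute moments differ by at least $c/k$. Use these laws in (10), with $k=2D$ and the original $h$. Then

$$
\int|\mu_\theta|\,dQ=H\sum_{\mathcal C}|\theta_{\mathcal C}|\int\varphi_{\mathcal C}\,dQ .
$$

The two prior means differ by at least $cqH/(2D)\asymp\delta$. The standard deviations are at most $He^{-2\gamma\Lambda}=o(\delta)$. Compare any estimator with the midpoint of the two means. By Lemma 3, the resulting test has average error at least $1/2-o(1)$, which proves the claim. ∎
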